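# Oracle-free multi-group learning for halfspace groups in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-group learning asks for one predictor that competes, on every group, with the best model for that group. We give a quasi-polynomial time algorithm for groups defined by halfspaces. On every group, its conditional risk is at most $1+\eta$ times the optimum, plus a small additive error. The algorithm handles arbitrary labels, any finite or convex benchmark class, and any unknown smoothed sub-Gaussian marginal. Statistical query lower bounds indicate that both the quasi-polynomial time and the factor $1+\eta$ are needed.

## 1 Introduction

A model with good average accuracy can fail on a subpopulation that nobody thought to examine. Oakden-Rayner et al. (2020) call this *hidden stratification*. Multi-group learning (Rothblum & Yona, 2021) guards against it by requiring a single predictor to do nearly as well on each group in a family $\mathcal G$ as the best benchmark model for that group. Because the important strata are unknown, $\mathcal G$ has to be large. The basic high-dimensional example is the family of halfspaces, where a group consists of everyone whose linear score exceeds some threshold.

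Tosh & Hsu (2022) showed that such families require few samples. They noted that their algorithms depend on enumeration or on difficult optimization. Their first open problem asks for efficient algorithms for specific classes, under restrictions on the marginal distribution.

Later work has sharpened the statistical picture, but the resulting learners still list the groups or call an oracle that searches over them. For halfspaces, that search is hard even under a Gaussian marginal. Replacing the oracle by polynomial regression takes time $d^{\operatorname{poly}(1/(\epsilon\gamma))}$ to reach excess risk $\epsilon$ on groups of mass $\gamma$ in $\mathbb R^d$. This cost is greatest for the rare strata that motivate the problem. We show that an arbitrarily small multiplicative slack reduces the exponent to $\operatorname{polylog}(1/(\epsilon\gamma))$.

### 1.1 Summary of results

Write $L(f\mid g)$ for the conditional risk of $f$ on $g$, and $P(g)$ for the mass of $g$. The benchmark class $\mathcal H$ may be any list of $N$ predictors under any bounded loss. It may also be a convex class with $N$ parameters, such as logistic regression on a fixed feature map.

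Let $\mathcal G_k$ be the family of unions of $k$ halfspaces. Let $\mathcal H_k$ consist of the predictors that cut the space with $k$ hyperplanes and use a member of $\mathcal H$ in each region.

The inputs are drawn from an unknown $\kappa$-sub-Gaussian distribution and perturbed by standard Gaussian noise. An adversary may then label them arbitrarily and discard all but a $1/B$ fraction.

**Theorem 7 (Informal).** *There is an algorithm with running time $d^{\operatorname{poly}(k,\,\kappa,\,1/\eta,\,\log(BN/(\epsilon\gamma)))}$ that, with high probability, returns a predictor $f$ satisfying*
$$L(f\mid g)\ \le\ (1+\eta)\inf_{h\in\mathcal H_k}L(h\mid g)+\epsilon$$
*for all $g\in\mathcal G_k$ with $P(g)\ge\gamma$.*

The running time is quasi-polynomial whenever $k$, $\kappa$ and $1/\eta$ are polylogarithmic. On a group with a perfect benchmark the factor $1+\eta$ costs nothing, however noisy the rest of the population is. The same predictor has a weaker guarantee on intersections of halfspaces (Corollary 8).

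Our second result explains the form of this guarantee.

**Proposition 9 (Informal).** *Even with a Gaussian marginal and two constant benchmarks, statistical query learners have complexity*

- *$d^{\Omega(\log(1/\gamma))}$ for halfspace groups, for any approximation factor;*
- *$d^{\Omega(1/\gamma)}$ for intersections of two halfspaces, for any approximation factor;*
- *$d^{\Omega(1/\epsilon)}$ for halfspace groups when $\eta\le\epsilon$.*

The algorithm rests on a dichotomy. A low-degree polynomial can imitate a halfspace except in a band around its boundary. If the band carries a small fraction of the loss that $f$ suffers on the group, this imitation is enough to improve $f$. Otherwise, the loss of $f$ has a large Fourier coefficient in the normal direction, at a polylogarithmic frequency. We locate all such directions up to a constant angle, without knowing the marginal. Conditioning on the direction found shrinks the unknown part of the normal by a constant factor, so logarithmically many steps suffice.

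### 1.2 Related work

**Multi-group learning.** Our outer loop is a soft version of PREPEND (Tosh & Hsu, 2022), which Globus-Harris et al. (2022) found independently. Zhang et al. (2026) improved its rate, and Ardeshir et al. (2026) studied the group-realizable case. Okoroafor (2026) attains near-optimal sample complexity with an oracle over group–hypothesis pairs. He avoids that oracle when each input lies in few groups and these can be listed, a condition that halfspaces do not satisfy.

**Auditing and reliable learning.** Kearns et al. (2018) related the search for a mistreated group to agnostic learning. For halfspace groups under a Gaussian, Hsu et al. (2024) gave an additive approximation scheme in the homogeneous case. They and Huang & Juba (2026) also proved cryptographic hardness results. Diakonikolas, Ren & Zarifis (2024) showed that reliable learning, where one side of a halfspace is noiseless, is much easier than agnostic learning. Diakonikolas, Iakovidis, Kane & Ma (2026) treat reliable learning of multi-index models. These algorithms use a known Gaussian reference distribution.

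**Approximate agnostic learning.** Daniely (2015) obtained error $(1+\eta)\,\mathrm{opt}+\epsilon$ for halfspaces on the sphere, by combining localization with the polynomial regression of Kalai et al. (2008). We borrow the idea of growing a subspace from conditional moments from Diakonikolas, Iakovidis, Kane & Zarifis (2025). Their agnostic algorithms assume a Gaussian marginal and are exponential in $1/\epsilon$. Diakonikolas, Kane & Ma (2026) handle log-concave marginals, with approximation factors such as $O(K)$ for $K$-class linear classifiers.

**Smoothed analysis.** For $B=1$, our distributional model is the sub-Gaussian case of the model of Kane et al. (2013). Chandrasekaran et al. (2024) agnostically learn functions of $k$ halfspaces in this model in time $d^{\operatorname{poly}(k\kappa/\epsilon)}$. The single-group case of Theorem 7 makes the exponent polylogarithmic in $1/\epsilon$, at the price of the factor $1+\eta$. To our knowledge, this is new in this model even for $k=1$.

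**Sums of squares.** We use the theorem of Diakonikolas, Hopkins, Pensia & Tiegel (2025) that sub-Gaussian moment bounds have sum-of-squares proofs. Our rounding step adapts ideas from tensor decomposition (Barak et al., 2015; Ma et al., 2016).

### 1.3 Paper outline

Section 2 describes the model. Section 3 shows how to find large Fourier coefficients, and Section 4 uses this to build the learner. Section 5 gives the lower bounds. Proofs are collected in the appendices.

## 2 Setting and notation

Examples $(x,y)$ are drawn independently from a distribution on $\mathbb R^d\times\mathcal Y$ with marginal $P$, where $d\ge2$. We identify a group with its indicator function, and we count $\mathbb R^d$ as a halfspace. Euclidean projection onto a set $V$ is denoted by $\Pi_V$. Running times count operations on real numbers, with standard linear algebra treated as exact. The letter $C$ denotes a sufficiently large absolute constant.

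### 2.1 Benchmarks and predictors

The class $\mathcal H$ is indexed by a compact convex set $\Theta\subseteq\mathbb R^N$ contained in the ball of radius $N$. The loss $\ell(\theta;x,y)$ is convex and $N$-Lipschitz in $\theta\in\mathbb R^N$, and it lies in $[0,1]$ for $\theta\in\Theta$. We assume that $\ell$, its subgradients and $\Pi_\Theta$ can be computed in polynomial time.

This covers linear and logistic regression with bounded features, labels and weights, after rescaling the loss and extending it linearly where needed. It also covers any $N$ efficiently computable predictors under an arbitrary bounded loss. In that case $\Theta$ is the simplex, and $\ell$ is the expected loss of a predictor drawn from $\theta$.

A *predictor* is a map $f:\mathbb R^d\to\Theta$. We write
$$\ell_f=\ell(f(x);x,y),\qquad L(f)=\mathbb E[\ell_f],\qquad L(f\mid g)=\mathbb E[\ell_f\mid x\in g].$$
Members of $\mathcal H$ are the constant maps. A member of $\mathcal H_k$ is given by $k$ halfspaces and a parameter $\theta$ for each of the $2^k$ membership patterns. The larger class $\mathcal H_k(f)$ also allows any pattern to be assigned $f$ itself.

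### 2.2 Smoothed marginals

Let $\kappa,B\ge1$. A random vector $q$ is *$\kappa$-sub-Gaussian* if $(\mathbb E|u\cdot q|^m)^{1/m}\le\kappa\sqrt m$ for all unit vectors $u$ and all $m\ge1$.

We call $P$ *$(\kappa,B)$-smoothed* if $P\le B\nu$ as measures, where $\nu$ is the law of $q+\xi$ for some $\kappa$-sub-Gaussian $q$ and an independent $\xi\sim\mathcal N(0,I)$. The learner knows $\kappa$ and $B$. It does not know $\nu$ and never observes $q$.

For example, $q$ may follow any distribution on a ball of radius $\kappa$. It may be a centered product distribution with bounded coordinates, a centered Lipschitz image of a Gaussian, or any mixture of these. The factor $B$ allows arbitrary selection bias, so $P$ itself need not have a continuous density. Orthogonal projections of $(\kappa,B)$-smoothed distributions are again $(\kappa,B)$-smoothed.

## 3 Finding large Fourier coefficients

The next theorem takes the place of the oracle over groups.

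**Theorem 1.** *Let $(x,s)$ be a random pair, where $s\in[0,1]$ and $x$ is $(\kappa,B)$-smoothed in dimension at most $d$. Let $A\ge C(\kappa^2+\log B)$ be an integer. From samples of $(x,s)$, in time $d^{A^{O(1)}}\operatorname{poly}(1/\delta)$, one can compute a list of $d^{O(A)}$ unit vectors such that the following holds with probability $1-\delta$. For every $\omega$ with*
$$A\le\|\omega\|\le A^{17}\qquad\text{and}\qquad\bigl|\mathbb E[s\,e^{\mathrm i\omega\cdot x}]\bigr|\ge e^{-A},$$
*some $v$ in the list satisfies $(v\cdot\omega)^2\ge\|\omega\|^2/2$.*

Let $\psi_n$ be the orthonormal Hermite polynomials, and set $\rho=C_1\kappa$ for a large absolute constant $C_1$. A large Fourier coefficient in a unit direction $w$ forces
$$T_n(w):=B^{-1}\,\mathbb E\bigl[s\,\psi_n(w\cdot x/\rho)\bigr]$$
to be large for some $n\ge A^2\rho^2/2$. Maximizing a general polynomial over the sphere is hard. Here we can instead certify an upper bound on $T_n$ by a quadratic form of small trace.

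Write $p\preceq p'$ if $p'-p$ agrees on the unit sphere with a sum of squares of polynomials of degree at most $8n$. Put $J=20A$ and $\zeta=e^{-4A}$. For a matrix $M$ on $(\mathbb R^d)^{\otimes J}$, let $M[w]=\langle w^{\otimes J},Mw^{\otimes J}\rangle$.

**Lemma 2.** *If $n\ge A^2\rho^2/2$, there is a positive semidefinite $M$ with $\operatorname{tr}M\le1$ such that $\pm T_n(w)\preceq M[w]/\zeta+5\zeta$.*

A matrix with essentially this property can be found by convex optimization. Its small trace then lets us list the directions in which it is large.

**Lemma 3.** *Given a positive semidefinite $M$ with $\operatorname{tr}M\le1$, one can compute in time $d^{O(J)}$ a list of unit vectors with the following property. Every unit $w$ with $M[w]\ge(2/3)^J$ satisfies $(v\cdot w)^2\ge1/2$ for some $v$ in the list.*

## 4 A quasi-polynomial multi-group learning algorithm

Fix $\epsilon\in(0,1/2]$ and $\eta\in(0,1]$, and set
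$$\tau=\Bigl(\frac{\epsilon}{10^3kB\kappa^2}\Bigr)^2,\qquad r=2k\Bigl\lceil7\log\frac1\tau\Bigr\rceil,\qquad A=\Bigl\lceil\frac{Ck\kappa}{\eta}\log\frac{2k\kappa BN}{\epsilon}\Bigr\rceil^2.$$

Let $V$ be a subspace of dimension at most $r$. In an orthonormal basis of $V$, divide $[-A,A]^{\dim V}$ into cubes of diameter at most $\tau$. Their preimages under $\Pi_V$ are the *boxes* of $V$. There are at most $(3A\sqrt r/\tau)^r\le e^{A/10}$ boxes.

Given a predictor $f$, let $\mathcal F_V(f)$ be the set of maps
$$F(x)=f(x)+\sum_{\text{boxes }c}\mathbf 1_c(x)\bigl(p_c(x)f(x)+p'_c(x)\bigr).$$
Here $p_c$ is a scalar polynomial and $p'_c$ is an $\mathbb R^N$-valued polynomial. Both have degree at most $A^{70}$, and the vector of all coefficients has Euclidean norm at most $d^{A^{71}}$.

These maps can leave $\Theta$, so we score them by the convex objective
$$\bar L(F)=\mathbb E\bigl[\ell(F(x);x,y)+N\operatorname{dist}(F(x),\Theta)\bigr].$$
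The Lipschitz condition gives $L(\Pi_\Theta\circ F)\le\bar L(F)$.

> **Algorithm 1** SOFTPREPEND
>
> Start from any constant predictor $f$. Repeat the following for at most $\lceil7/\epsilon\rceil+1$ rounds, using fresh samples in every step.
>
> 1. Build a tree of subspaces with root $\{0\}$. For each node $V$ of depth less than $r$ and each box $c$ of $V$, apply Theorem 1 to the pair $(\Pi_{V^\perp}x,\ \mathbf 1_c(x)\ell_f)$. Each returned vector $v\in V^\perp$ gives a child $V+\operatorname{span}(v)$.
> 2. For each node $V$, find $F\in\mathcal F_V(f)$ that minimizes $\bar L$ to within $\epsilon/10$. Set $f_V=\Pi_\Theta\circ F$.
> 3. Estimate $L(f)$ and every $L(f_V)$ to within $\epsilon/40$. If some $f_V$ appears better than $f$ by at least $\epsilon/5$, replace $f$ by $f_V$. Otherwise, **return** $f$.

### 4.1 Progress in one round

Throughout this subsection, assume that all calls to Theorem 1 in the round succeed. For a unit vector $w$ and a node $V$, write $w^\perp=\Pi_{V^\perp}w$.

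We say that $w$ is *resolved* at $V$ if $\|w^\perp\|\le\tau$. An unresolved $w$ is *quiet* at $V$ if
$$\bigl|\mathbb E[\mathbf 1_c(x)\,\ell_f\,e^{\mathrm i\omega\cdot x}]\bigr|\le e^{-A}$$
for every box $c$ and every $\omega\in V^\perp$ that has $A\le\|\omega\|\le A^{17}$ and makes an angle of at most $\pi/12$ with $w^\perp$ or $-w^\perp$.

**Lemma 4.** *For any $2k$ unit vectors, the tree has a node at which each of them is resolved or quiet.*

The next lemma shows why quiet directions are harmless. If a measure has a gap in its spectrum, then its mass in a narrow band is small *relative to* its mass on one side.

**Lemma 5.** *Let $\mu$ be a nonnegative measure on $\mathbb R$ of total mass at most one, and let $\Lambda,b>0$ satisfy $8A\Lambda b\le1$. Suppose that $|\int e^{\mathrm i\lambda t}\,d\mu(t)|\le\alpha$ whenever $\Lambda\le|\lambda|\le A/b$. Then*
$$\mu([-b,b])\ \le\ 25A\Lambda b\;\mu((0,\infty))+4\alpha+7e^{-A}.$$

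Together, these lemmas turn a violation on any group into a decrease in the overall risk.

**Lemma 6.** *For every $g\in\mathcal G_k$ and $h\in\mathcal H_k(f)$, there are a node $V$ and a map $F\in\mathcal F_V(f)$ such that*
$$L(f)-\bar L(F)\ \ge\ (1-\eta/2)\,\mathbb E[g\ell_f]-\mathbb E[g\ell_h]-\epsilon/10.$$

### 4.2 Multi-group guarantees

**Theorem 7.** *Suppose that $P$ is $(\kappa,B)$-smoothed. Algorithm 1 can be implemented with $d^{A^{O(1)}}\operatorname{poly}(1/\delta)$ samples and time. With probability at least $1-\delta$, it returns a predictor $f$, computable within the same time bound, such that*
$$\mathbb E[g\ell_f]\ \le\ (1+\eta)\,\mathbb E[g\ell_h]+\epsilon\qquad\text{for all }g\in\mathcal G_k\text{ and }h\in\mathcal H_k(f).$$

To obtain the statement in the introduction, run the algorithm with $\epsilon\gamma$ in place of $\epsilon$ and divide by $P(g)$.

The theorem also covers intersections of halfspaces. For these, the slack is measured against the optimal loss of an enclosing group.

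**Corollary 8.** *On the event of Theorem 7, let $g'$ be any Boolean combination of $k$ halfspaces with $P(g')>0$, and let $g\in\mathcal G_k$ contain $g'$. Then*
$$L(f\mid g')\ \le\ \inf_{h\in\mathcal H}L(h\mid g')+\frac{\eta\inf_{h\in\mathcal H_k}\mathbb E[g\ell_h]+\epsilon}{P(g')}.$$

## 5 Statistical query lower bounds

A statistical query learner sees the distribution only through expectations of $[-1,1]$-valued functions, each reported to within a given tolerance. In this section $P=\mathcal N(0,I)$, the labels are $\pm1$, the loss is zero-one, and $\mathcal H$ consists of the two constant classifiers.

**Proposition 9.** *There is a constant $c_0>0$ such that the following holds for large $d$ and $1\le m\le d^{1/4}$. Consider a learner that makes at most $2^{c_0\sqrt d}$ queries of tolerance $2d^{-(m+1)/8}$. In each case below, there are a distribution, valid query answers and a group $g$ such that the output satisfies $L(f\mid g)\ge1/2$ with probability at least $1/3$.*

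- *(a) $g$ is a halfspace, $P(g)=9^{-m}/4$, and $\min_hL(h\mid g)=0$.*
- *(b) $g$ is an intersection of two halfspaces, $P(g)\ge1/(m+2)$, and $\min_hL(h\mid g)=0$.*
- *(c) $g$ is a halfspace, $P(g)\ge1/2$, and $\min_hL(h\mid g)\le1/2-1/(4m+8)$.*

The proof uses the hidden-direction method of Diakonikolas, Kane & Stewart (2017). Parts (a) and (c) are multi-group analogues of known bounds for reliable and agnostic learning (Diakonikolas, Ren & Zarifis, 2024; Diakonikolas, Kane & Zarifis, 2020).

## 6 Discussion and open problems

With a small multiplicative slack, a learner can protect every halfspace group without solving the hard problem of finding the worst one. Three questions remain.

**The exponent.** The polynomial in our exponent has large degree, and the algorithm is not practical. For constant $k$, $\kappa$, $B$, $N$ and $\eta$, can the exponent be reduced to $O(\log(1/(\epsilon\gamma)))$?

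**Discrete attributes.** Lemma 2 relies on the Gaussian perturbation. An analogue for random bit flips would be the main step toward handling Boolean data.

**Curved groups.** Our search works because each boundary has a single normal direction. Groups defined by quadratic inequalities seem to need another idea.

## A Missing proofs from Section 3

We use standard facts about Hermite polynomials (DLMF, Chapter 18). The polynomial $\psi_n$ has leading coefficient $1/\sqrt{n!}$, its zeros are symmetric and lie in $[-2\sqrt n,2\sqrt n]$, and $\psi_n(t)^2\le e^{t^2/2}$. For $\lambda\ge0$ and $p\in[0,1]$, the generating function gives
$$e^{\mathrm i\lambda t}=\sum_{n\ge0}\mathrm i^n\sqrt{\Pr[\operatorname{Poi}(\lambda^2)=n]}\ \psi_n(t),\tag{1}$$
$$\psi_n\bigl(\sqrt p\,t+\sqrt{1-p}\,t'\bigr)=\sum_{j=0}^n\sqrt{\Pr[\operatorname{Bin}(n,p)=j]}\ \psi_j(t)\,\psi_{n-j}(t').\tag{2}$$

We also use the following result.

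**Fact** (Diakonikolas, Hopkins, Pensia & Tiegel, 2025). *There is an absolute constant $C_0$ such that, for every centered $\kappa$-sub-Gaussian $q$ and every even $m$, the polynomial $(C_0\kappa\sqrt m)^m\|w\|^m-\mathbb E(w\cdot q)^m$ is a sum of squares.*

Centering is unnecessary, because multiplying $q$ by a random sign preserves its even moments.

Define $a(x)=B^{-1}\frac{dP}{d\nu}(x)\,\mathbb E[s\mid x]\in[0,1]$, so that $T_n(w)=\mathbb E_\nu[a(x)\psi_n(w\cdot x/\rho)]$. Under $\nu$, the vector $x$ is $2\kappa$-sub-Gaussian. For $C_1$ large enough, every unit $w$ therefore satisfies
$$\mathbb E_\nu\,\psi_n(w\cdot x/\rho)^2\le\mathbb E_\nu\,e^{(w\cdot x)^2/(2\rho^2)}\le2.\tag{3}$$
In particular, $|T_n(w)|\le2$.

### A.1 Proof of Lemma 2

The relation $\preceq$ is defined by a finite-dimensional convex cone, so it is preserved by expectations over $q$. Let $\bar q=q/\sqrt{\rho^2-1}$.

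*The sub-Gaussian part.* For all real $t$,
$$\psi_l(t)^2\le2\sum_{i=0}^{8l}\frac{t^{2i}}{i!}.\tag{4}$$
Indeed, if $t^2\le4l$, Markov's inequality for $\operatorname{Poi}(t^2)$ shows that the right side is at least $e^{t^2}$. If $t^2>4l$, the location of the zeros gives $\psi_l(t)^2\le t^{2l}/l!$.

A nonnegative univariate polynomial is a sum of squares. So for $l\le n$, inequality (4) holds with $\preceq$ after substituting $t=w\cdot\bar q$. The Fact and the bound $i^i\le e^ii!$ give $\mathbb E(w\cdot\bar q)^{2i}\preceq2^{-i}i!$ for $i\le8n$, once $C_1$ is large. Hence
$$\mathbb E_q\,\psi_l(w\cdot\bar q)^2\preceq4\qquad\text{for all }l\le n.\tag{5}$$

*The Gaussian part.* For fixed $q$, the Hermite expansion of $\xi\mapsto a(q+\xi)$ gives symmetric tensors $G_j$ of order $j$ with $\sum_j\|G_j\|_F^2\le1$. For unit $w$, they satisfy
$$G_j(w):=\langle G_j,w^{\otimes j}\rangle=\mathbb E_\xi[a(q+\xi)\psi_j(w\cdot\xi)].$$
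For $i\le j\le n$, let $G_j(w^{\otimes i},\cdot)$ denote contraction in $i$ indices. On the sphere,
$$\|G_j(w^{\otimes i},\cdot)\|_F^2-G_j(w)^2=\bigl\|G_j(w^{\otimes i},\cdot)-G_j(w)\,w^{\otimes(j-i)}\bigr\|_F^2,$$
which is a sum of squares. We use this with $i=0$ when $j<J$, and with $i=J$ otherwise.

For $j\ge J$, view $G_j$ as a $d^J\times d^{j-J}$ matrix, and set $M=\mathbb E_q\sum_{j=J}^nG_jG_j^\top$. Then $\operatorname{tr}M\le1$, and
$$\mathbb E_q\sum_{j<J}G_j(w)^2\preceq1,\qquad\mathbb E_q\sum_{j=J}^nG_j(w)^2\preceq M[w].\tag{6}$$

*Combining the parts.* Let $\beta_j=\Pr[\operatorname{Bin}(n,\rho^{-2})=j]$. By (2), on the sphere,
$$T_n(w)=\mathbb E_q\sum_{j=0}^n\sqrt{\beta_j}\ G_j(w)\,\psi_{n-j}(w\cdot\bar q).$$
This binomial has mean at least $A^2/2\ge2J$, so a Chernoff bound gives $\sum_{j<J}\beta_j\le e^{-A^2/16}\le\zeta^2$.

For any $z>0$, completing the square shows that
$$\pm\sqrt{\beta_j}\,G_j\psi_{n-j}\ \preceq\ \frac z2\,G_j^2+\frac{\beta_j}{2z}\,\psi_{n-j}^2.$$
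Take $z=\zeta$ for $j<J$ and $z=1/\zeta$ for $j\ge J$. Summing, and applying (5) and (6), we get
$$\pm T_n(w)\ \preceq\ \frac\zeta2+2\zeta+\frac{M[w]}{2\zeta}+2\zeta\ \preceq\ \frac{M[w]}\zeta+5\zeta.\qquad\square$$

### A.2 Proof of Lemma 3

Let $\mathcal S$ consist of the coordinate vectors together with the support of a four-wise independent distribution of unbiased signs in $\{\pm1\}^d$. Standard constructions give $|\mathcal S|=d^{O(1)}$.

For each $0\le i<J$ and each tuple $\mathbf v\in\mathcal S^i$, define a positive semidefinite $d\times d$ matrix $R_{\mathbf v}$ by
$$u^\top R_{\mathbf v}u=\operatorname{tr}\Bigl[M\bigl(v_1v_1^\top\otimes\cdots\otimes v_iv_i^\top\otimes uu^\top\otimes I^{\otimes(J-i-1)}\bigr)\Bigr].$$
The list consists of an orthonormal eigenbasis of each $R_{\mathbf v}$.

Fix $w$ as in the statement, and let $\Sigma=I+2ww^\top$. Four-wise independent signs satisfy
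$$\mathbb E[(v\cdot w)^2vv^\top]=\Sigma-2\operatorname{diag}(w_1^2,\dots,w_d^2).$$
Hence $\Sigma=\sum_{v\in\mathcal S}c_v\,vv^\top$ for some coefficients $c_v\ge0$.

Let $Z_i=\operatorname{tr}[M(\Sigma^{\otimes i}\otimes I^{\otimes(J-i)})]$. We have $0<Z_0\le1$ and $Z_J\ge3^JM[w]\ge2^J$, so $Z_{i+1}\ge2Z_i>0$ for some $i<J$. Writing $c_{\mathbf v}=\prod_lc_{v_l}$, we have
$$Z_i=\sum_{\mathbf v\in\mathcal S^i}c_{\mathbf v}\operatorname{tr}R_{\mathbf v},\qquad Z_{i+1}-Z_i=2\sum_{\mathbf v\in\mathcal S^i}c_{\mathbf v}\,w^\top R_{\mathbf v}w.$$
Some tuple therefore satisfies $w^\top R_{\mathbf v}w\ge\frac12\operatorname{tr}R_{\mathbf v}>0$. The ratio $w^\top R_{\mathbf v}w/\operatorname{tr}R_{\mathbf v}$ is a weighted average of $(v\cdot w)^2$ over the eigenbasis of $R_{\mathbf v}$. So one of these values is at least $1/2$. $\square$

### A.3 Proof of Theorem 1

We carry out the following for each integer $n\in[A^2\rho^2/2,\ 2A^{35}]$ and each of the two signs.

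Let $\|\cdot\|_2$ be the $L_2$ norm for the uniform probability measure on the sphere. Let $\Delta\le(d+1)^{16n}$ be the dimension of the space of polynomials of degree at most $16n$ on the sphere. This space is rotation invariant, so its members satisfy $\|p\|_\infty\le\sqrt\Delta\,\|p\|_2$. Put $\zeta'=\zeta/(3\sqrt\Delta)$.

Let $\widehat T_n$ be the empirical version of $T_n$ from $n'$ samples. By (3), $\mathbb E\|\widehat T_n-T_n\|_2^2\le2/n'$. By Markov's inequality, $n'=d^{A^{O(1)}}/\delta$ samples ensure that $\|\widehat T_n-T_n\|_2\le\zeta'$ for all these $n$, with probability $1-\delta$. Condition on this event.

Let the vector $Y(w)$ list an orthonormal basis of the polynomials of degree at most $8n$ on the sphere. Minimize
$$\bigl\|M[w]/\zeta+5\zeta\mp\widehat T_n(w)-Y(w)^\top WY(w)\bigr\|_2$$
over positive semidefinite $M$ and $W$ with $\operatorname{tr}M\le1$ and $\operatorname{tr}W\le2/\zeta$.

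Lemma 2 supplies a solution of value at most $\zeta'$. Its Gram matrix $W$ meets the trace bound, because $\operatorname{tr}W$ is the spherical average of $M[w]/\zeta+5\zeta\mp T_n(w)$. This is a least-squares problem over a bounded convex set. Projected gradient descent finds a solution of value at most $2\zeta'$ in time $d^{A^{O(1)}}$.

For that solution, the residual with $T_n$ in place of $\widehat T_n$ has supremum at most $3\zeta'\sqrt\Delta=\zeta$. Therefore
$$\pm T_n(w)\le M[w]/\zeta+6\zeta\qquad\text{for every unit }w.\tag{7}$$
We apply Lemma 3 to each $M$ found in this way and return the union of the lists.

Now let $\omega=\lambda w$ be as in the theorem, with $\|w\|=1$ and $\lambda>0$. Put $z=\lambda^2\rho^2\in[A^2\rho^2,A^{35}]$. By (1) and $B\le e^A$,
$$e^{-2A}\le\sum_n\sqrt{\Pr[\operatorname{Poi}(z)=n]}\ |T_n(w)|.$$
Poisson tail bounds and $|T_n|\le2$ show that the terms with $n\notin[z/2,2z]$ contribute $e^{-\Omega(A^2)}$. At most $2A^{35}$ terms remain, so one of them has $|T_n(w)|\ge e^{-3A}$. By (7), the corresponding matrix satisfies
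$$M[w]\ge\zeta(e^{-3A}-6\zeta)\ge e^{-8A}\ge(2/3)^J.$$
Lemma 3 now gives the required vector. $\square$

## B Missing proofs from Section 4

The choice of $A$ ensures that $k$, $\kappa$, $1/\eta$ and $\log(BN/\epsilon)$ are all at most $\sqrt A/C$. In particular, Theorem 1 applies, and $\Pr[|u\cdot x|>A]\le e^{-2A}$ for every unit $u$.

### B.1 Proof of Lemma 4

Start at the root. Suppose one of the vectors, $w$, is neither resolved nor quiet at the current node. Let $\omega$ witness the failure of quietness. Theorem 1 provides a child whose new direction is within angle $\pi/4$ of $\pm\omega$, and hence within $\pi/3$ of $\pm w^\perp$.

Moving to that child multiplies $\|w^\perp\|$ by at most $\sqrt3/2$, and it does not increase the corresponding norm of any other vector. Each vector is resolved after at most $\lceil7\log(1/\tau)\rceil$ moves of its own. The process therefore stops by depth $r$. $\square$

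### B.2 Proof of Lemma 5

Let $\phi(t)=e^{-t^2/(2b^2)}$ and $n=3A$. Define $K(t)=0$ for $t<0$, and for $t\ge0$ define
$$K(t)=\sum_{j=1}^n(-1)^{j-1}\binom nj\frac{\Lambda^jt^{j-1}}{(j-1)!}e^{-\Lambda t}=\Lambda e^{-\Lambda t}\mathrm L^{(1)}_{n-1}(\Lambda t).$$
The Laguerre polynomial satisfies $|\mathrm L^{(1)}_{n-1}(z)|\le ne^{z/2}$ for $z\ge0$ (DLMF 18.14.8). Hence $|K|\le n\Lambda$, and $(K*\phi)(t)\le n\Lambda\int_{-\infty}^t\phi$.

This integral is always at most $\sqrt{2\pi}\,b$, and for $t\le0$ it is at most $\sqrt{2\pi}\,b\,\phi(t)/2$. With $\beta=\sqrt{2\pi}\,n\Lambda b\le1$, we obtain
$$\phi-K*\phi\ \ge\ \phi/2-\beta\,\mathbf 1_{(0,\infty)}.\tag{8}$$

Use the convention $\hat\phi(\lambda)=\int\phi(t)e^{-\mathrm i\lambda t}dt$. By the binomial theorem, the Fourier transform of $\phi-K*\phi$ is
$$\hat\phi(\lambda)\Bigl(\frac{\mathrm i\lambda}{\Lambda+\mathrm i\lambda}\Bigr)^n.$$
Here $\hat\phi/(2\pi)$ is the density of $\mathcal N(0,b^{-2})$. The second factor has modulus at most one everywhere, and at most $2^{-n/2}\le e^{-A}$ when $|\lambda|\le\Lambda$.

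Apply Fourier inversion, splitting the integral at $|\lambda|=\Lambda$ and $|\lambda|=A/b$. This gives
$$\Bigl|\int(\phi-K*\phi)\,d\mu\Bigr|\le e^{-A}+\alpha+e^{-A}.$$
Since $\phi\ge e^{-1/2}$ on $[-b,b]$, inequality (8) yields
$$\mu([-b,b])\le2\sqrt e\,\bigl(\beta\mu((0,\infty))+\alpha+2e^{-A}\bigr),$$
which implies the lemma. $\square$

### B.3 Proof of Lemma 6

Let $\{w_j\cdot x\ge t_j\}$, with $\|w_j\|=1$, be the halfspaces that define $g$ (for $j\le k$) and $h$ (for $k<j\le2k$). Take the node $V$ given by Lemma 4. For unresolved $w_j$, write $\hat w_j=w_j^\perp/\|w_j^\perp\|$.

Call $x$ *typical* if it lies in a box of $V$ and $|\hat w_j\cdot x|\le A$ for every unresolved $w_j$. Atypical points have probability at most $(r+2k)e^{-2A}\le e^{-A}$.

**Step 1: simplifying the halfspaces.** On a box with center $z\in V$, replace the $j$-th halfspace by a proxy $g_j$, defined as follows.

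- If $w_j$ is resolved, $g_j$ is the constant $\mathbf 1[w_j\cdot z\ge t_j]$.
- Otherwise let $t'_j=(t_j-w_j\cdot z)/\|w_j^\perp\|$. If $|t'_j|>A$, then $g_j$ is the constant $\mathbf 1[t'_j<0]$.
- In the remaining case, call $j$ *active*. Set $u_j(x)=\hat w_j\cdot x-t'_j$ and $g_j=\{u_j\ge0\}$.

Typical points satisfy $|u_j|\le2A$ for active $j$.

At a typical point, a proxy can be wrong only if $|w_j\cdot x-t_j|\le2\sqrt\tau$, or if $w_j$ is resolved and $|w_j^\perp\cdot x|>\sqrt\tau$. The first event has probability at most $2B\sqrt\tau$, because $w_j\cdot x$ has density at most $B/\sqrt{2\pi}$. The second has probability at most $3B\kappa^2\tau$, by Markov's inequality for $(w_j^\perp\cdot x)^2$. Summed over $j$, these probabilities are at most $\epsilon/100$.

Let $\tilde g$ and $\tilde h$ be $g$ and $h$ evaluated through the proxies, with $\tilde g=0$ outside the boxes. Passing to the proxies changes each of $\mathbb E[g\ell_f]$ and $\mathbb E[g\ell_h]$ by at most $\epsilon/100+e^{-A}$.

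**Step 2: soft thresholds.** For $b\in(0,1]$ we construct a finite sum $S_b(t)=\sum_lc_le^{\mathrm i\lambda_lt}$, with values in $[0,1]$, such that

- $|\lambda_l|\le A^3/b^2$ and $\sum_l|c_l|\le A^4/b^2$;
- $S_b\le e^{-A}$ on $[-2A,0]$, and $S_b\ge1-e^{-A}$ on $[b,2A]$;
- $S_b(t)+S_b(-t)\le1$ for all $t$.

Take $n=\lceil64A^3/b^2\rceil$, and define
$$S(t)=\Pr\Bigl[\operatorname{Bin}\Bigl(n,\ \tfrac12+\tfrac12\sin\tfrac{\pi(t-b/2)}{4A}\Bigr)>\tfrac n2\Bigr],\qquad S_b(t)=S(t)\bigl(1-S(-t)\bigr).$$
Then $S_b$ is a trigonometric polynomial of degree at most $2n$ in $\pi t/(4A)$, with coefficients of modulus at most one. This gives the first property. The sine is at least $b/(4A)$ on $[b,2A]$ and at most $-b/(4A)$ on $[-2A,0]$, so Hoeffding's inequality gives the second. The third holds because $p(1-p')+p'(1-p)\le1$ for $p,p'\in[0,1]$.

**Step 3: the boundary carries little loss.** Put $b_1=A^{-4}$ and $b_2=A^{-15}$. Fix a box $c$, and define the measure $\mu(E)=\mathbb E[\mathbf 1_c(x)\mathbf 1_E(x)\ell_f]$. We claim that for every $i\le k$ and every active $j$,
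$$\mu\bigl(g_i\cap\{|u_j|\le b_2\}\bigr)\le50A^{-2}\mu(g_i)+e^{-A/2}.\tag{9}$$

If $g_i\equiv0$, there is nothing to prove. If $g_i\equiv1$, apply Lemma 5 to the image of $\mu$ under $u_j$, with $\Lambda=A^{12}$, $b=b_2$ and $\alpha=e^{-A}$. Its hypothesis holds because $w_j$ is quiet.

Now suppose that $i$ is active. At typical points,
$$g_i\le\mathbf 1[|u_i|\le b_1]+S_{b_1}(u_i)+e^{-A},\qquad S_{b_1}(u_i)\le g_i+e^{-A}.\tag{10}$$
Since $w_i$ is quiet, Lemma 5 with $\Lambda=A$ and $b=b_1$ gives
$$\mu(|u_i|\le b_1)\le25A^{-2}\mu(g_i)+11e^{-A}.$$

Let $\mu'$ be the image under $u_j$ of the measure $S_{b_1}(u_i)\,d\mu$. By (10), its total mass is at most $\mu(g_i)+2e^{-A}$. Its Fourier coefficient at $\lambda$ is a combination of Fourier coefficients of $\mu$ at the frequencies $\lambda\hat w_j+\lambda_l\hat w_i$. Here $|\lambda_l|\le A^{11}$, and the weights have total modulus at most $A^{12}$.

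When $A^{12}\le|\lambda|\le A^{16}$, these frequencies have norm in $[A,A^{17}]$ and lie within angle $\pi/12$ of $\pm\hat w_j$. As $w_j$ is quiet, Lemma 5 applies to $\mu'$ with $\Lambda=A^{12}$, $b=b_2$ and $\alpha=A^{12}e^{-A}$. It gives
$$\mu'([-b_2,b_2])\le25A^{-2}\mu(g_i)+5A^{12}e^{-A}.$$
Integrating the first inequality of (10) over $\{|u_j|\le b_2\}$ now proves (9).

Let $E$ be the set of points with $|u_j|\le b_2$ for some index $j$ that is active in their box. Sum (9) over $i$, $j$ and the boxes, using $g_i\le\tilde g$. Since $100k^2/A^2\le\eta/2$, we get
$$\mathbb E[\tilde g\,\mathbf 1_E\,\ell_f]\le\frac\eta2\,\mathbb E[\tilde g\ell_f]+2k^2e^{-2A/5}.\tag{11}$$

**Step 4: an improved predictor.** On each box, define $\chi_j^\pm=S_{b_2}(\pm u_j)$ for active $j$. For inactive $j$, set $\chi_j^+=g_j$ and $\chi_j^-=1-g_j$. For a pattern $\sigma\in\{\pm\}^{2k}$, let $\chi_\sigma=\prod_j\chi_j^{\sigma_j}$. These functions are nonnegative and sum to at most one.

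Let $h_\sigma$ be the constant, or the predictor $f$, that $h$ assigns to the last $k$ signs of $\sigma$. Let $\Gamma$ be the set of patterns with a plus among the first $k$ signs. Define $f^*=f$ outside the boxes, and inside them define
$$f^*=f+\sum_{\sigma\in\Gamma}\chi_\sigma\,(h_\sigma-f).$$
Each value of $f^*$ is a convex combination of points of $\Theta$. By convexity of the loss,
$$\ell_f-\ell_{f^*}\ge\sum_{\sigma\in\Gamma}\chi_\sigma\,(\ell_f-\ell_{h_\sigma}).$$

Consider a typical $x$ with proxy pattern $\sigma(x)$. All other patterns have total weight at most $2ke^{-A}$. If $x\notin E$, then also $\chi_{\sigma(x)}\ge1-2ke^{-A}$. Because losses are nonnegative, every $\chi\in[0,1]$ satisfies
$$\chi(\ell_f-\ell_{\tilde h})\ge(\ell_f-\ell_{\tilde h})-(1-\chi)\ell_f.$$
So at typical points,
$$\ell_f-\ell_{f^*}\ \ge\ \tilde g\,(\ell_f-\ell_{\tilde h})-\tilde g\,\mathbf 1_E\,\ell_f-4ke^{-A}.$$
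At atypical points this inequality fails by at most $2$. Taking expectations, and using (11) and Step 1, we obtain
$$L(f)-L(f^*)\ge(1-\eta/2)\,\mathbb E[g\ell_f]-\mathbb E[g\ell_h]-\epsilon/20.\tag{12}$$

**Step 5: passing to polynomials.** On each box, $\chi_\sigma$ is a combination of characters $e^{\mathrm i\omega\cdot x}$ with $\|\omega\|\le2kA^{33}\le A^{34}$. Summed over all patterns and boxes, the moduli of the coefficients are at most $e^{A/10}(2A^{34})^{2k}\le e^A$.

Let $m=A^{70}$. Replace each character by its Taylor polynomial of degree $m-1$, and take real parts. The expected error for one character is at most
$$\frac{\mathbb E|\omega\cdot x|^m}{m!}\le B\Bigl(\frac{2e\kappa\|\omega\|}{\sqrt m}\Bigr)^m\le B2^{-m}.$$
The resulting map $F$ has coefficient norm at most $2Ne^A(1+\sqrt d\,A^{34})^m\le d^{A^{71}}$, so $F\in\mathcal F_V(f)$. It also satisfies $\mathbb E\|F-f^*\|\le2Ne^AB2^{-m}$.

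The integrand of $\bar L$ is $2N$-Lipschitz and equals $\ell$ on $\Theta$. Hence $\bar L(F)\le L(f^*)+\epsilon/20$, and the lemma follows from (12). $\square$

### B.4 Proof of Theorem 7

*Implementation.* Each node has $d^{O(A)}$ children and the depth is $r\le A$, so each tree has $d^{O(A^2)}$ nodes. Divide the failure probability $\delta$ equally among the at most $d^{O(A^2)}$ randomized subroutine calls.

Step 1 of the algorithm is covered by Theorem 1, and Step 3 by Hoeffding's inequality.

Step 2 minimizes a convex expectation over a ball of radius $D=d^{A^{71}}$. The sub-Gaussian moment bounds show that the stochastic subgradients have second moment at most $G^2=d^{A^{O(1)}}$. After $n$ steps, averaged projected stochastic subgradient descent has expected excess objective $O(DG/\sqrt n)$ (Nemirovski et al., 2009). By Markov's inequality, $n=d^{A^{O(1)}}/\delta^2$ steps suffice.

Evaluating an updated predictor takes one evaluation of its predecessor and $d^{A^{O(1)}}$ further operations. There are $O(1/\epsilon)$ updates, so the time bounds follow.

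*Correctness.* Suppose that all subroutines succeed. Each update lowers $L(f)$ by at least $\epsilon/5-\epsilon/20>\epsilon/7$. Since $L(f)\in[0,1]$, the algorithm returns within its round limit.

Suppose that in some round, $\mathbb E[g\ell_f]>(1+\eta)\mathbb E[g\ell_h]+\epsilon$ for some $g\in\mathcal G_k$ and $h\in\mathcal H_k(f)$. Since $(1-\eta/2)(1+\eta)\ge1$, we have
$$(1-\eta/2)\,\mathbb E[g\ell_f]-\mathbb E[g\ell_h]>\epsilon/2.$$
By Lemma 6 and the accuracy of Step 2, some node has $L(f_V)\le L(f)-3\epsilon/10$. Its estimated improvement is at least $\epsilon/4$, so the algorithm does not return in that round. The returned predictor therefore has no such violation. $\square$

### B.5 Proof of Corollary 8

Fix $h\in\mathcal H$, and let $\Delta=\mathbb E[g'(\ell_f-\ell_h)]$. The predictor that uses $h$ on $g'$ and $f$ elsewhere belongs to $\mathcal H_k(f)$. Its weighted loss on $g$ is $\mathbb E[g\ell_f]-\Delta$. Applying Theorem 7 first to this predictor and then to $\mathcal H_k$ gives
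$$(1+\eta)\Delta\ \le\ \eta\,\mathbb E[g\ell_f]+\epsilon\ \le\ (1+\eta)\Bigl(\eta\inf_{h'\in\mathcal H_k}\mathbb E[g\ell_{h'}]+\epsilon\Bigr).$$
Divide by $(1+\eta)P(g')$. $\square$

## C Missing proofs from Section 5

### C.1 Proof of Proposition 9

Norms and inner products of functions are taken with respect to the Gaussian measure.

*Hiding a direction.* Let $\varphi:\mathbb R\to[-1,1]$ be orthogonal to all polynomials of degree at most $m$, and let $I$ be an interval. For a unit vector $v$, put $\varphi_v(x)=\varphi(v\cdot x)$ and $g_v=\{v\cdot x\in I\}$. Define distributions $\mathcal D_v^\pm$ by $\mathbb E[y\mid x]=\pm\varphi_v(x)$.

A random choice gives a set of $2^{\Omega(\sqrt d)}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. For distinct members, the Hermite expansion of $\varphi$ gives $|\langle\varphi_v,\varphi_{v'}\rangle|\le\alpha^2$, where $\alpha=d^{-(m+1)/8}$.

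Write a query as $\chi_0(x)+y\chi_1(x)$, where $|\chi_1|\le1$. The answer $\mathbb E\chi_0$ is valid for both $\mathcal D_v^+$ and $\mathcal D_v^-$ unless $|\langle\chi_1,\varphi_v\rangle|>2\alpha$. Suppose $n$ directions are exceptional in this way. Applying Cauchy–Schwarz to a signed sum of their functions $\varphi_v$ gives $4n^2\alpha^2\le n+n^2\alpha^2$. Hence $n\le\alpha^{-2}=2^{o(\sqrt d)}$.

Answer each query with $\mathbb E\chi_0$ whenever that is valid. Fix the learner's random bits, and let $f$ be its output when every answer has this form. For small $c_0$, the learner outputs this same $f$ under both $\mathcal D_v^+$ and $\mathcal D_v^-$ for at least two thirds of the directions $v$. The conditional risks of $f$ on $g_v$ under these two distributions sum to one. Averaging over $v$, the sign and the random bits shows that some $\mathcal D_v^\pm$ has $L(f\mid g_v)\ge1/2$ with probability at least $1/3$.

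The better constant classifier has conditional risk $\frac12-\frac12|\mathbb E[\varphi\mid I]|$. It remains to choose $\varphi$ and $I$.

*(a)* Let $I$ be a half-line of mass $9^{-m}/4$. For a polynomial $p$ of degree at most $m$, Gaussian hypercontractivity gives $\|p\|_4\le3^{m/2}\|p\|_2$. Hölder's inequality then gives $\|p\|_2\le3^m\|p\|_1$. By Cauchy–Schwarz, $\mathbb E[|p|\mathbf 1_I]\le\|p\|_1/2$, so
$$|\mathbb E[p\mathbf 1_I]|\le\mathbb E[|p|\mathbf 1_{I^c}].$$
By the Hahn–Banach theorem, the functional $p\mapsto-\mathbb E[p\mathbf 1_I]$ is represented on $L_1(I^c)$ by a function bounded by one. Let $\varphi$ equal this function on $I^c$ and equal $1$ on $I$.

*(b)* The theorem of Hobby & Rice (1965) says that any $n$ integrable functions on an interval are simultaneously orthogonal to some $\pm1$-valued function with at most $n$ sign changes. Apply it to $1,t,\dots,t^m$, after changing variables by the Gaussian distribution function. The resulting $\varphi$ is constant on each of at most $m+2$ intervals. Let $I$ be one of mass at least $1/(m+2)$.

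*(c)* Use the same $\varphi$. The interval in (b) is a difference of two half-lines, so one of them, $I'$, has $|\mathbb E[\varphi\mathbf 1_{I'}]|\ge1/(2m+4)$. Since $\mathbb E\varphi=0$, the same is true of the complement of $I'$. Let $I$ be whichever of the two has mass at least $1/2$. $\square$
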